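\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal B_{n,r}}
\newcommand{\bC}{\mathbf C}
\newcommand{\bg}{\mathbf g}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}

\begin{document}
\title{On the Largest Nonbinary Deletion Balls for a Given Length and Number of Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $q\ge3$, let $M_q(n,r,t)$ be the largest number of subsequences obtained by $t$ deletions from a $q$-ary string of length $n$ with $r$ runs. Li, Wang and Fu showed that one string attains this maximum for every $t$ when $r\mid n$, and left the case $r\nmid n$ open. We show that the answer depends on the alphabet. For $q=3$ and all $n,r$, one explicit string is within a factor $O(n^{5/2})$ of the maximum for every $t$. For $q\ge4$ and fixed $n/r$, a string within a polynomial factor for every $t$ exists if and only if $n/r$ is an integer, or $q$ is odd and $2n/r$ is an integer. In all other cases every string loses an exponential factor at some $t$. For fixed $q$ and $\lfloor n/r\rfloor$, we also find the threshold length beyond which every string contains only an exponentially small fraction of all words. We determine $M_q(n,r,t)$ up to a constant factor in a range of linear width beyond this threshold and, when $q\le6$, for small positive fractions of deletions.
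\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} $\Sigma_q=\{0,1,\ldots,q-1\}$ and $X\in\Sigma_q^n$. For $0\le t\le n$, the \emph{deletion ball} $D_t(X)$ is the set of subsequences of $X$ of length $n-t$. Its size enters packing bounds for deletion codes \cite{L0} and the analysis of sequence reconstruction \cite{L1}. This size depends on the center $X$, and it is traditionally estimated through the number of \emph{runs} of $X$, that is, of maximal constant substrings. The best possible upper bound of this kind is
\[
M_q(n,r,t)=\max\{|D_t(X)| : X\in\Sigma_q^n\text{ has $r$ runs}\}.
\]

Levenshtein \cite{L0} proved that $M_q(n,r,t)\le\binom{r+t-1}{t}$. Calabi and Hartnett \cite{CH} showed that the string which cycles through the alphabet has the largest ball in $\Sigma_q^n$, and Hirschberg and Regnier \cite{HR} evaluated that ball. Write $S(x_1,\ldots,x_r)$ for the string whose $j$-th run consists of $x_j$ copies of $(j-1)\bmod q$, and write $i\times x$ for $i$ repetitions of $x$. Liron and Langberg \cite{LL} for $q=2$, and Li, Wang and Fu \cite{LWF} for all $q$, proved that
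\begin{equation}\label{eq:known}
M_q(kr,r,t)=|D_t(S(r\times k))|\qquad\text{for every }t.
\end{equation}
When $r\nmid n$, both papers obtain a bound by rounding $n/r$ up. This can cost an exponential factor (Example~\ref{ex}), and \cite{LWF} poses the determination of the extremal strings for $r\nmid n$ as an open problem. Lenz, Melczer, Rashtchian and Siegel \cite{LMRS} found the asymptotic number of subsequences of any given periodic string. The difficulty here is to compare exponentially many candidates, most of which are not periodic.

\subsection{Our main contributions}
Let $q\ge3$ and $n=kr+s$ with $0\le s<r$. By \cite{LWF}, the maximum is attained by some $S(x_1,\ldots,x_r)$ with all $x_j\in\{k,k+1\}$. We call such strings \emph{nearly balanced}. The question is how to order the two run lengths. Let $E_{n,r}$ be the string that alternates them for as long as possible if $q$ is odd, and sorts them if $q$ is even.

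For the ternary alphabet we determine the growth rate for all parameters. Theorem~\ref{thm:ternary} gives
\[
|D_t(E_{n,r})|\le M_3(n,r,t)\le270(n+1)^{5/2}\,|D_t(E_{n,r})|\qquad\text{for all }n,r,t.
\]

For larger alphabets we determine exactly when such a result is possible. Fix $q\ge4$ and the ratio $n/r$. Theorem~\ref{thm:all} shows that one string can be within a polynomial factor of the maximum for all $t$ if and only if $r\mid n$, or $q$ is odd and $r\mid2n$. Otherwise every string loses an exponential factor at some $t$. Even for $q=3$ there need not be a string that is exactly optimal for all $t$ (Theorem~\ref{thm:eight}). Thus \eqref{eq:known} does not extend to all $n$ and $r$ over any nonbinary alphabet.

The reason is that many deletions and few deletions favor different orders. Fix $q$ and $k$, and put
\begin{equation}\label{eq:threshold}
\ell^*=\frac{2}{q-1}\big((r-s)\zeta_k+s\zeta_{k+1}\big),\qquad \zeta_x=\frac{q^x-1}{q^x+1}.
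\end{equation}
Theorem~\ref{thm:many} shows that $\ell^*$ is the threshold for $n-t$ beyond which $M_q(n,r,t)/q^{n-t}$ is exponentially small. It also shows that $E_{n,r}$ is optimal up to a constant factor when $(n-t-\ell^*)/r$ is a small positive constant. When instead $t/r$ is a small positive constant and $q\le6$, run lengths of period $q-1$ are optimal up to a constant factor (Theorem~\ref{thm:few}). In both ranges, and everywhere between them if $q=3$, every nearly balanced maximizer consists of boundedly many periodic pieces. There the exact value of $M_q(n,r,t)$ is computable in polynomial time. For $q\ge4$ we do not determine the growth rate at intermediate radii in general.

We start from the standard recursion for counting subsequences and from the Perron roots of periodic strings, as in \cite{LMRS}. Our main tools are a concavity bound that ignores the order of the runs and, for $q=3$, an explicit pair of quadratic forms. The use of several quadratic forms to bound matrix products is familiar from switched systems \cite{AJPR}, and the ternary inequality was suggested by the chessboard estimates of \cite{FILS}.

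\subsection{Organization of this Paper}
Section~\ref{sec:pre} sets up the generating functions. Section~\ref{sec:upper} proves the concavity bound, and Section~\ref{sec:many} applies it to many deletions. Section~\ref{sec:ternary} treats ternary strings and Section~\ref{sec:few} treats few deletions. Section~\ref{sec:all} decides when one string serves all radii. Section~\ref{sec:end} lists what remains open.

\section{Definitions and Preliminaries}\label{sec:pre}
Throughout, $q\ge3$, $p=q-1$, and $n=kr+s$ with $k\ge1$ and $0\le s<r$. We put $\ell=n-t$ and $N_\ell(X)=|D_t(X)|$, and we ignore the trivial case $\ell=0$. Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line. They and all implied constants depend only on $q$ and $k$, unless we say otherwise.

\subsection{Nearly balanced strings}
\begin{definition}
A run is \emph{short} if it has length $k$ and \emph{long} if it has length $k+1$. Let $\cB$ be the set of strings $X=S(x_1,\ldots,x_r)$ with $r-s$ short runs and $s$ long runs, and let
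\[
d_\pi(X)=|\{1\le j\le r-\pi: x_j\ne x_{j+\pi}\}|.
\]
Put $(\omega,\nu)=(1,0)$ for even $q$ and $(\omega,\nu)=(2,\min\{s,r-s\})$ for odd $q$. Define
\[
E_{n,r}=S\big(\nu\times(k,k+1),\ (r-s-\nu)\times k,\ (s-\nu)\times(k+1)\big).
\]
\end{definition}
At most two of the three parts of $E_{n,r}$ are nonempty. We use two known results.

\begin{lemma}[Reduction to Nearly Balanced Strings \cite{LWF}]\label{lm:reduce}
For every $X\in\Sigma_q^n$ with $r$ runs there is an $X'\in\cB$ with $|D_t(X)|\le|D_t(X')|$ for all $t$.
\end{lemma}
\begin{proof}
By \cite[Lemma 10]{LWF}, no $|D_t|$ decreases when a string with run lengths $x_1,\ldots,x_r$ is replaced by $S(x_1,\ldots,x_r)$. By \cite[Lemmas 12 and 15]{LWF}, none decreases when $(x_i,x_j)$ is then replaced by $(x_i-1,x_j+1)$, provided that $x_i\ge x_j+2$ and the lengths strictly between positions $i$ and $j$ form a palindrome. Choose a pair with $x_i\ge x_j+2$ and $|i-j|$ minimal. The lengths between them are all equal, so the move applies. It decreases $\sum x_j^2$, and repeating it leads to $\cB$.
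\end{proof}

\begin{lemma}[Log-Concavity, Chase \cite{Chase}; see also \cite{Vatter}]\label{lm:chase}
Every string $X$ satisfies $N_i(X)^2\ge N_{i-1}(X)N_{i+1}(X)$ for all $i\ge1$.
\end{lemma}

\subsection{Recursive expression}
Let $u\ge1/q$, $z=1/u$ and $\theta=qu-1$. Let $P_X=\sum_{i\ge0}N_i(X)u^i$, and let $P_{X,a}$ be the contribution of the subsequences that end in $a$. Define
\[
G_{X,a}=1+z\theta P_{X,a},\qquad T_X=\sum_{a\in\Sigma_q}G_{X,a}=z(1+\theta P_X).
\]
These quantities do not decrease when $X$ is replaced by a supersequence. Appending $a$ to $X$ replaces $P_{X,a}$ by $uP_X$. Hence it replaces $G_{X,a}$ by $uT_X$ and leaves the other $G_{X,b}$ unchanged. Put
\[
\alpha_x=u^x,\qquad\beta_x=u+\cdots+u^x,\qquad\gamma_x=z\beta_x=1+\beta_x-\alpha_x.
\]
Appending $x$ copies of $a$ then replaces $G_{X,a}$ by $\alpha_xG_{X,a}+\beta_x\sum_{b\ne a}G_{X,b}$.

For $X=S(x_1,\ldots,x_r)$ it follows that $T_X=T_r$, where $G_j=1$ for $j\le0$ and
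\begin{equation}\label{eq:rec}
G_j=\beta_{x_j}(G_{j-1}+\cdots+G_{j-p})+\alpha_{x_j}G_{j-q},\qquad T_j=G_j+\cdots+G_{j-p}.
\end{equation}
Since $G_j=uT_Y$, where $Y$ is the prefix preceding the last symbol of run $j$, we have
\begin{equation}\label{eq:mono}
G_{j-1}\le uT_{j-1}\le G_j\le uT_j\qquad(j\ge1).
\end{equation}
In particular $G_j\ge qu\,G_{j-q}$. We write \eqref{eq:rec} as $\bg_j=\bC_{x_j}\bg_{j-1}$, where $\bg_j=(G_j,\ldots,G_{j-p})$.

Any product of $q$ matrices $\bC_x$ is positive. For a word $\bx=(x_1,\ldots,x_\pi)$ of run lengths, let $\Lambda(\bx)$ be the Perron root of $\bC_{x_\pi}\cdots\bC_{x_1}$, and put $\lambda_x=\Lambda(x)$. The Perron vector generates a positive two-sided solution $\hat G$ of \eqref{eq:rec} for the periodic extension of $\bx$, with $\hat G_{j+\pi}=\Lambda(\bx)\hat G_j$. We call it the \emph{Perron solution} and mark its associated quantities with hats. It is a limit of rescaled shifts of $G$, so it satisfies \eqref{eq:mono}. Hence $\Lambda(\bx)\ge1$, with equality exactly when $\theta=0$. From $G_j\ge\beta_{x_j}G_{j-1}$ and $T_j\le(1+\beta_{x_j})T_{j-1}$ we get
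\begin{equation}\label{eq:root}
\prod_j\beta_{x_j}\le\Lambda(\bx)\le\prod_j(1+\beta_{x_j}).
\end{equation}
The growth of $E_{n,r}$ is described by
\[
\Phi(u)=\Lambda(k,k+1)^{\nu}\,\lambda_k^{\,r-s-\nu}\,\lambda_{k+1}^{\,s-\nu}.
\]

\begin{lemma}\label{lm:basic}
For $u\ge1/q$ and $X\in\Sigma_q^n$ we have $T_X/q\le P_X\le(n+1)T_X$. Moreover, $T_{E_{n,r}}\ge q^{1-q}\Phi(u)$.
\end{lemma}
\begin{proof}
First, $uT_X=1+\theta P_X\le quP_X$. If $\theta\ge1/n$, then $P_X\le uT_X/\theta\le(n+1)T_X$. If $\theta<1/n$, then $P_X\le\sum_{i\le n}(1+\theta)^i\le3(n+1)$, while $T_X\ge q\ge3$.

On the first nonempty part of $E_{n,r}$, the sequence $G$ dominates the Perron solution with $\hat G_0=1$. At the end of this part, $G_j$ is therefore at least the corresponding factor of $\Phi$. The second part consists of $i\ge0$ runs of one length $x$. By \eqref{eq:rec} and \eqref{eq:mono}, $\lambda_x\le q\beta_x$. Thus the $(1,1)$ entry of $\bC_x^i$ is at least $\beta_x^i\ge q^{1-q}\lambda_x^i$ for $i\le p$. The recursion extends the bound $q^{1-q}\lambda_x^i$ to all $i$.
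\end{proof}

\subsection{Passing to a single radius}
Given $E\in\cB$, put $u_\ell=N_{\ell-1}(E)/N_\ell(E)\ge1/q$. By Lemma~\ref{lm:chase}, $u_\ell$ is nondecreasing in $\ell$, and at $u=u_\ell$ the term $N_\ell(E)u^\ell$ is a largest term of $P_E$. By Lemma~\ref{lm:basic}, at $u=u_\ell$ and for all $X\in\Sigma_q^n$,
\begin{equation}\label{eq:transfer}
N_\ell(E)u^\ell\ge\frac{T_E}{q(n+1)},\qquad\frac{N_\ell(X)}{N_\ell(E)}\le q(n+1)^2\,\frac{T_X}{T_E}.
\end{equation}

Call $E$ \emph{simple} if, after at most $2q$ runs are switched between short and long, its run lengths form two consecutive pieces, each with a period at most $q$. If piece $i$ has $r_i$ runs and repeats the word $\bx_i$ of length $\pi_i$, put
\[
F(h)=\sum_{i=1,2}\frac{r_i}{\pi_i}\log\Lambda(\bx_i)\Big|_{u=e^h},\qquad\ell_0=F'(-\log q).
\]
The string $E_{n,r}$ is simple, with $F(h)=\log\Phi(e^h)$.

\begin{lemma}\label{lm:sharp}
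Let $E$ be simple. The following statements hold for all sufficiently large $r$.
\begin{enumerate}
\item For every compact $I\subset(1/q,\infty)$ there is a constant $C_I$ such that, if $u=u_\ell\in I$, then $N_\ell(X)/N_\ell(E)\le C_I\,T_X/T_E$ for all $X\in\cB$.
\item For every $\varepsilon>0$ there is a compact $I\subset(1/q,\infty)$ that contains $u_\ell$ whenever $\ell_0+\varepsilon r\le\ell\le n-\varepsilon r$.
\item For every $\bar u>1/q$ there is an $\varepsilon_0>0$, with $\ell_0+\varepsilon_0r<n-\varepsilon_0r$, such that $u_\ell\le\bar u$ for $\ell\le\ell_0+\varepsilon_0r$ and $u_\ell\ge\bar u$ for $\ell\ge n-\varepsilon_0r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=e^h$ range over a compact subset of $(1/q,\infty)$, on which constants may depend. Comparison with Perron vectors shows that $P_E$, $T_E$ and $e^{F(h)}$ agree up to constant factors. Let $Z$ take the value $i$ with probability $N_i(E)u^i/P_E$. Perron roots are analytic in $h$, so $F''=O(r)$ and
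\[
\mathbb E\exp\big(\pm(Z-F'(h))/\sqrt r\big)=O(1).
\]
Hence the largest probability is at least $c/\sqrt r$, and every mode of $Z$ equals $F'(h)+o(r)$. At $u=u_\ell$ this gives $N_\ell(E)u^\ell\ge cT_E/\sqrt r$.

Every entry of a product of $q+2$ matrices $\bC_x$ is a polynomial in $u$ with nonnegative coefficients that contains two consecutive powers. Indeed, every entry of $\bg_j$ contributes to $G_{j+1}$. From $G_{j+1}$ one reaches $G_{j+i}$, for $i\ge3$, in either $i-1$ or $i-2$ steps of \eqref{eq:rec}, each with a weight $\beta_x=u+\cdots$. It follows that
\[
|T_X(ue^{\mathrm i\varphi})|\le Ce^{-cr\varphi^2}T_X(u)\qquad(|\varphi|\le\pi).
\]
Cauchy's formula for $P_X=(uT_X-1)/(qu-1)$ now gives $N_\ell(X)u^\ell\le C(1+T_X/\sqrt r)$. Since $T_X\ge(qu)^{r/q}$, statement 1) follows.

For each word $\bx$, the analytic function $\log\Lambda(\bx)$ is convex in $h$, being a limit of normalized logarithms of polynomials in $e^h$ with nonnegative coefficients. It vanishes at $h=-\log q$, and by \eqref{eq:root} it equals $h\sum x_j+o(1)$ as $h\to\infty$. So it is not affine, and its derivative increases strictly to $\sum x_j$. Thus $F'/r$ is a convex combination of functions from a fixed finite set of continuous, strictly increasing functions, and it runs from $\ell_0/r$ to $n/r+O(1/r)$. Finally, $u_\ell\le e^h$ if $\ell$ is below a mode of $Z$, and $u_\ell\ge e^h$ if $\ell$ is above one. This proves 2) and 3).
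\end{proof}

\section{Our upper bound}\label{sec:upper}
Suppose that a block of $x$ copies of $a$ is appended to a string, changing its value $G_{X,a}$ from $G^-$ to $G^+=e^\xi G^-$ and its value $T_X$ from $T^-$ to $T^+$. The other coordinates sum to $(G^+-\alpha_xG^-)/\beta_x$. Therefore
\begin{equation}\label{eq:psi}
\log\frac{T^+}{T^-}=\psi_x(\xi),\qquad\text{where}\quad\psi_x(\xi)=\log\frac{(1+\beta_x)e^\xi-\alpha_x}{e^\xi+\beta_x-\alpha_x}\quad(\xi\ge0).
\end{equation}
The logarithm of the numerator is strictly concave and that of the denominator is convex, so $\psi_x$ is strictly concave. Direct calculation gives
\begin{equation}\label{eq:der}
\psi_x'(\xi)=\frac{G^+G^-}{uT^+T^-},\qquad\psi_x(0)=0,\qquad\psi_x'(0)=u,\qquad\psi_x''(0)=-\frac{u(1+\alpha_x)}{\gamma_x}.
\end{equation}

\begin{lemma}[Concavity Bound]\label{lm:concave}
Let $X$ be a concatenation of constant blocks of lengths $x_1,x_2,\ldots$, which need not be runs, and let $\xi_j$ be the value of $\xi$ for block $j$. For $0\le\mu<1/q$,
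\[
(1-q\mu)\log(T_X/q)\le\sum_j\big(\psi_{x_j}(\xi_j)-\mu\xi_j\big).
\]
\end{lemma}
\begin{proof}
Both sums telescope. We have $\sum_j\psi_{x_j}(\xi_j)=\log(T_X/q)$, and $\sum_j\xi_j=\sum_a\log G_{X,a}\le q\log(T_X/q)$ by the AM--GM inequality.
\end{proof}

Maximizing each summand separately gives a bound that ignores the order of the blocks. For a Perron solution, $\hat\xi_j=\log(\hat G_j/\hat G_{j-q})$, and the sums over one period are
\begin{equation}\label{eq:period}
\sum_j\psi_{x_j}(\hat\xi_j)=\log\Lambda(\bx),\qquad\sum_j\hat\xi_j=q\log\Lambda(\bx).
\end{equation}
The bound is therefore tight when all the slopes $\psi'_{x_j}(\hat\xi_j)$ agree. This is where the parity of $q$ enters.

\begin{lemma}[Tight Cases]\label{lm:tight}
Let $u>1/q$ and let $\bx$ have length at most $\omega$. Then $\hat\mu=\psi'_{x_j}(\hat\xi_j)$ does not depend on $j$. If $X$ is a concatenation of constant blocks whose lengths are a rearrangement of $i\times\bx$, then $T_X\le q\Lambda(\bx)^i$. Moreover, for odd $q$,
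\begin{equation}\label{eq:compare}
\lambda_k\lambda_{k+1}\le\Lambda(k,k+1)\le\lambda_k^3\le\lambda_{k+1}^3 .
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear for length one. For length two and odd $q$, \eqref{eq:der} shows that the ratio of the slopes at $j+1$ and $j$ is
\[
\frac{\hat G_{j+1}}{\hat G_{j-q}}\cdot\frac{\hat G_{j+1-q}}{\hat G_j}\cdot\frac{\hat T_{j-1}}{\hat T_{j+1}}=\Lambda(\bx)^{\frac{q+1}2-\frac{q-1}2-1}=1.
\]
Since $\hat\xi_j>0$, strict concavity gives $\psi_{x_j}(\hat\xi_j)>\hat\mu\hat\xi_j$. Hence $0<\hat\mu<1/q$ by \eqref{eq:period}. Each function $\psi_{x_j}(\xi)-\hat\mu\xi$ is maximal at $\hat\xi_j$, so Lemma~\ref{lm:concave} and \eqref{eq:period} give $T_X\le q\Lambda(\bx)^i$.

For the first inequality in \eqref{eq:compare}, apply this to $S(i\times k,i\times(k+1))$ and let $i\to\infty$. For the second, $S(i\times(k,k+1))$ is a subsequence of $S(i\times(k,2k))$, which consists of $3i$ constant blocks of length $k$. The third follows from containment as well.
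\end{proof}

\begin{theorem}[Half-Integer Mean Run Length]\label{thm:half}
If $q$ is odd and $2s=r$, then $M_q(n,r,t)\le q^{q+1}(n+1)^2|D_t(E_{n,r})|$ for all $t$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:tight}, $T_X\le q\Phi(u)$ for all $X\in\cB$ and $u>1/q$. This also holds at $u=1/q$. Apply Lemmas~\ref{lm:reduce} and~\ref{lm:basic} and \eqref{eq:transfer}.
\end{proof}

\section{Many deletions}\label{sec:many}
Near $u=1/q$, every violation of the period $\omega$ causes a loss in the concavity bound.

\begin{lemma}[Period $\omega$ Is Optimal near $u=1/q$]\label{lm:near}
There is a $\theta_0>0$ such that, for $0\le\theta\le\theta_0$ and $X\in\cB$,
\[
T_X\le Ce^{-c\theta d_\omega(X)}\Phi(u),\qquad\log\Phi(u)=\theta\ell^*+O(r\theta^2).
\]
\end{lemma}
\begin{proof}
We may assume $\theta>0$. By \eqref{eq:mono}, each entry of $\bg_j$ is at most $uT_j$, and hence at least $(1-pu)T_j=(u-\theta)T_j$. So these entries agree up to a factor $1+O(\theta)$. The identity
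\begin{equation}\label{eq:delta}
\delta_j:=G_j-G_{j-q}=T_j-T_{j-1}=\gamma_{x_j}(uT_{j-1}-G_{j-q})
\end{equation}
then shows that $\xi_j=\log(G_j/G_{j-q})=O(\theta)$. The same holds for Perron solutions. Put $\mu=2/q-u$, so that $1-q\mu=\theta$, and let $f_x(\xi)=\psi_x(\xi)-\mu\xi$.

\emph{Step 1: Perron solutions.} Consider a word over $\{k,k+1\}$ of length at most $\omega$, with common slope $\hat\mu$. The trapezoid rule gives $\psi_{x_j}(\hat\xi_j)=\hat\xi_j\big((u+\hat\mu)/2+O(\theta^2)\big)$. By \eqref{eq:period}, $\hat\mu=\mu+O(\theta^2)$. Also $u-\mu=2\theta/q$ and $\psi_x''(0)=-p/(q^2\zeta_x)+O(\theta)$. Consequently
\begin{equation}\label{eq:hat}
\hat\xi_j=\frac{2q}{p}\zeta_{x_j}\theta+O(\theta^2),\qquad f'_{x_j}(\hat\xi_j)=O(\theta^2).
\end{equation}
Together with \eqref{eq:period}, this proves the expansion of $\log\Phi$.

\emph{Step 2: Periodic pieces.} Let $d=d_\omega(X)$. Cut the sequence of runs after each $j$ with $x_j\ne x_{j+\omega}$. This gives $d+1$ pieces of period $\omega$. On each piece use the Perron solution of its periodic extension, regarding a piece with one run as constant. Within a piece, \eqref{eq:rec} expresses $G_j/\hat G_j$ as a weighted mean of the $q$ preceding ratios, with all weights at least $c$. The relative spread of $q$ consecutive ratios starts at $O(\theta)$ and therefore decays geometrically. Hence $\sum|\xi_j-\hat\xi_j|=O(\theta)$ on each piece.

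By \eqref{eq:period}, a full period $\bx$ contributes $\theta\log\Lambda(\bx)$ to $\sum f_{x_j}(\hat\xi_j)$. By \eqref{eq:hat}, an unpaired last run of an alternating piece contributes $\theta\log\lambda_{x_j}+O(\theta^4)$. There are at most $\nu$ full periods containing both lengths, so \eqref{eq:compare} gives $\sum_jf_{x_j}(\hat\xi_j)\le\theta\log\Phi+C\theta^4(d+1)$. Lemma~\ref{lm:concave}, Taylor's formula and \eqref{eq:hat} now yield
\begin{equation}\label{eq:stable}
\theta\log(T_X/q)\le\theta\log\Phi+C\theta^3(d+1)-c\sum_j(\xi_j-\hat\xi_j)^2 .
\end{equation}

\emph{Step 3: The cost of a cut.} From \eqref{eq:delta} we get $uT_j-G_j=\alpha_{x_j}\delta_j/\gamma_{x_j}$. Applying \eqref{eq:delta} at $j+q$ then gives
\begin{equation}\label{eq:inc}
\frac{\delta_{j+q}}{\beta_{x_{j+q}}}-\frac{\alpha_{x_j}\delta_j}{\beta_{x_j}}=\delta_{j+1}+\cdots+\delta_{j+p}.
\end{equation}
Here $\delta_i=G_j(\xi_i+O(\theta^2))$ for $j\le i\le j+q$. At $\theta=0$ we have $\zeta_x/\beta_x=\frac p2(1+\zeta_x)$ and $\alpha_x\zeta_x/\beta_x=\frac p2(1-\zeta_x)$.

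Call $i$ \emph{marked} if $|\xi_i-\hat\xi_i|\ge c_0\theta$, where $c_0$ is a small constant. If none of $j,\ldots,j+q$ is marked, then \eqref{eq:hat} and \eqref{eq:inc} give
\[
\tfrac p2(\zeta_{x_j}+\zeta_{x_{j+q}})=\zeta_{x_{j+1}}+\cdots+\zeta_{x_{j+p}}+O(c_0+\theta).
\]
The error is an integer multiple of $(\zeta_{k+1}-\zeta_k)/2$. For small $c_0$ and $\theta_0$ it must vanish, and so
\begin{equation}\label{eq:rigid}
\tfrac p2(x_j+x_{j+q})=x_{j+1}+\cdots+x_{j+p}.
\end{equation}

Suppose that \eqref{eq:rigid} holds at $j$, $j+1$ and $j+2$. If $x_i=x_{i+q}$ for one of these three indices $i$, then $x_i=\cdots=x_{i+q}$, and the other two equations force $x_j=\cdots=x_{j+q+2}$. Otherwise all three right-hand sides equal $p(k+\frac12)$. Then $q$ is odd, $x_{j+1}=x_{j+q}\ne x_j$, and $x_{j+2}=x_{j+q+1}\ne x_{j+1}$. In both cases $x_j=x_{j+\omega}$.

Thus each cut at $j\le r-q-2$ forces a marked index in $[j,j+q+2]$, and at least $(d-q-2)/(q+3)$ indices are marked. Each contributes at least $c_0^2\theta^2$ to the sum in \eqref{eq:stable}. For small $\theta_0$ this outweighs the term $C\theta^3d$, and the lemma follows.
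\end{proof}

\begin{theorem}[Many Deletions]\label{thm:many}
Fix $q\ge3$ and $k\ge1$, and let $\ell=n-t$. There is an $\varepsilon_0>0$ such that the following hold for every $0<\varepsilon<\varepsilon_0$, with positive constants $C_\varepsilon,c_\varepsilon$ depending on $q,k,\varepsilon$.
\begin{enumerate}
\item The fraction $M_q(n,r,t)/q^\ell$ is at least $q^{-q}/(n+1)$ if $\ell\le\ell^*$, and at most $C_\varepsilon e^{-c_\varepsilon r}$ if $\ell\ge\ell^*+\varepsilon r$.
\item If $\ell\le\ell^*+\varepsilon_0r$, then $M_q(n,r,t)\le Cn^2|D_t(E_{n,r})|$.
\item If $\ell^*+\varepsilon r\le\ell\le\ell^*+\varepsilon_0r$, then $M_q(n,r,t)\le C_\varepsilon|D_t(E_{n,r})|$, and every maximizer $X\in\cB$ has $d_\omega(X)\le C_\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:reduce} it suffices to consider $X\in\cB$. Take $E=E_{n,r}$. Lemma~\ref{lm:near} shows that $\ell_0=\ell^*$, so $\Phi(u)\ge(qu)^{\ell^*}$ by convexity of $F$. The lower bound in 1) follows from Lemma~\ref{lm:basic} and \eqref{eq:transfer}. For the upper bound, Lemmas~\ref{lm:basic} and~\ref{lm:near} give
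\[
N_\ell(X)/q^\ell\le C(n+1)\exp\big(-\theta(\ell-\ell^*)+O(r\theta^2)\big),
\]
and we take $\theta$ small in terms of $\varepsilon$.

In 2) and 3), bounded values of $r$ are absorbed by the constants. Choose $\varepsilon_0$ from Lemma~\ref{lm:sharp} with $\bar u=(1+\theta_0)/q$. Then 2) follows from \eqref{eq:transfer} and Lemmas~\ref{lm:basic} and~\ref{lm:near}. In the range of 3), using Lemma~\ref{lm:sharp} in place of \eqref{eq:transfer} gives $N_\ell(X)\le C_\varepsilon e^{-c_\varepsilon d_\omega(X)}N_\ell(E)$. A maximizer has $N_\ell(X)\ge N_\ell(E)$, which bounds $d_\omega(X)$.
\end{proof}

\section{Ternary strings}\label{sec:ternary}
In this section $q=3$ and $u>1/3$. We construct a quadratic function of $\bg_j$ that grows by a factor of at most $\Lambda(x_j,x_{j+1})$ from one run to the next. Let $x,x'\in\{k,k+1\}$, possibly equal. We omit the subscript $x$ and use primes for quantities belonging to $x'$. Put
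\[
y=1/\lambda_x,\qquad v=1/\Lambda(k,k+1),\qquad w=1/\Lambda(x,x')\in\{y^2,v\}.
\]
We claim that
\begin{equation}\label{eq:facts}
y^3\le v\le y\le1,\qquad3y^2\le y+y^2+y^3\le z,\qquad3uw\le1,\qquad2\beta'w\le1 .
\end{equation}
The first chain follows from \eqref{eq:compare}. The second follows from $u\hat T_{j-1}\le\hat G_j$, and its last inequality is an equality when $x=1$. The third follows from $w\le yy'\le z/3$. The fourth follows from $\hat G_j\ge2\beta'\hat G_{j-2}$ at a run of length $x'$.

Call a real vector $g=(g_0,g_1,g_2,g_3)$ an \emph{$x$-step} if $g_0=\beta(g_1+g_2)+\alpha g_3$. With $K=1+y-vy(\beta-\alpha)$, define
\begin{align*}
H(g)&=u(g_0+g_1+g_2)(g_1+g_2+g_3)-g_0g_3-2g_1g_2,\\
L_x(g)&=\big(g_3-yg_2-v(g_1-yg_0)\big)/K,\\
V_x(g)&=H(g)+3uL_x(g)^2 .
\end{align*}
By \eqref{eq:root}, $1+y-v\le K\le1+y$. The form $L_x$ vanishes along the Perron solution of $(x)$, where $g_3=yg_2$ and $g_1=yg_0$. It also vanishes along that of $(k,k+1)$, where $g_3=vg_1$ and $g_2=vg_0$.

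\begin{lemma}[One-Step Inequality]\label{lm:step}
For $\ba=(a_1,a_2,a_3)$, let $g^-$ be the $x$-step $(a_1,a_2,a_3,\cdot)$ and let $g^+$ be the $x'$-step $(\cdot,a_1,a_2,a_3)$. Then
\[
Q(\ba):=V_x(g^-)-wV_{x'}(g^+)\ge0,
\]
with equality exactly when $\ba$ is a multiple of the Perron vector $\hat\ba$ of $\bC_x\bC_{x'}$.
\end{lemma}
\begin{proof}
Write $\Sigma\ba=a_1+a_2+a_3$, and consider the symmetric bilinear form
\[
\langle\ba,\mathbf b\rangle=u(\Sigma\ba)(\Sigma\mathbf b)-a_1b_3-a_2b_2-a_3b_1 .
\]
Since $\bC_x\ba=(a_3+\gamma(u\Sigma\ba-a_3),a_1,a_2)$, we have
\[
\langle\bC_x\ba,\mathbf b\rangle=u(\Sigma\ba)(\Sigma\mathbf b)-a_3b_3-a_1b_2-a_2b_1+\gamma(u\Sigma\ba-a_3)(u\Sigma\mathbf b-b_3).
\]
This is symmetric, so each $\bC_x$ is self-adjoint. Now $H(g^-)-wH(g^+)=\langle(\bC_x^{-1}-w\bC_{x'})\ba,\ba\rangle$, and the operator here annihilates $\hat\ba$. Both $L_x(g^-)$ and $L_{x'}(g^+)$ vanish at $\hat\ba$. Hence $Q$ is unchanged when a multiple of $\hat\ba$ is added to $\ba$. It suffices to show that $Q$ is positive definite on the plane $\Sigma\ba=0$.

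Put
\[
B=\frac{1+\beta}{\alpha}=1+z+\cdots+z^x,\qquad\sigma=\frac{y-v}{K},\qquad\kappa=\frac{K}{B+v+vy}.
\]
On this plane, $g^-=(a_1,a_2,a_3,Ba_1)$ and $g^+=((\alpha'-\beta')a_3,a_1,a_2,a_3)$. Substitution gives
\begin{align*}
H(g^-)&=2a_3(a_1+a_3)-Ba_1^2,&L_x(g^-)&=a_1/\kappa-\sigma a_3,\\
H(g^+)&=2a_1(a_1+a_3)+(\beta'-\alpha')a_3^2,&L_{x'}(g^+)&=a_3+\sigma'a_1 .
\end{align*}
Let $f=a_1/\kappa$, $A_1=\kappa(1-w-\sigma')$ and $A_2=\kappa^2(B+2w+\sigma'^2)$. The last two inequalities in \eqref{eq:facts} give
\[
Q(\ba)\ge\tfrac12a_3^2+2A_1fa_3-A_2f^2+3u(f-\sigma a_3)^2 .
\]
The coefficient of $a_3^2$ on the right is positive, and the determinant of this form in $(f,a_3)$ is
\[
\frac u2\Big(3-z(A_2+2A_1^2)-6\sigma^2A_2+12\sigma A_1\Big).
\]

Since $0\le y-v\le y-y^3<2/5$, we have $0\le\sigma,\sigma'\le2/7$. Also $\sigma'\le y'-v\le1-w$. The last inequality is clear if $w=v$, and it follows from $y'-y'^3\le1-y'^2$ if $w=y'^2$. Thus $A_1\ge0$ and
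\[
A_2+2A_1^2\le\kappa^2\big(B+2w+2(1-w)^2\big)\le\kappa^2(B+2).
\]
Moreover $\kappa\le(1+y)/B\le1$, so $A_2\le\kappa^2(B+2w)+4/49$. As $6\sigma^2<1/2$, it remains to prove
\begin{equation}\label{eq:goal}
z\kappa^2(B+2)+A_2/2<3 .
\end{equation}
We use $(B-1)(B+2)\le\frac98B^2$, which is equivalent to $(B-4)^2\ge0$.

\textbf{Case 1: $x\ge2$.} Here $z(1+z)\le B-1$ and $(1+y)^2\le\frac43(1+3y^2)\le\frac43(1+z)$. Therefore
\[
z\kappa^2(B+2)\le\frac43\cdot\frac{(B-1)(B+2)}{B^2}\le\frac32 .
\]
Also $\kappa^2\le4/(3B)$ and $2w\le2z/3\le2B/3$. Hence $A_2\le\frac{20}9+\frac4{49}<3$, and \eqref{eq:goal} holds.

\textbf{Case 2: $x=1$.} Here $K=1+y$ and $B=1+z=(1+y)(1+y^2)$, so $1/\kappa=1+y^2+v$. The AM--GM inequality for $\frac13,\frac13,\frac13,y^2,y^3$ gives $1+y^2+y^3\ge\frac52y$. Hence
\[
\kappa B\le1+\frac{y}{1+y^2+y^3}\le\frac75,\qquad z\kappa^2(B+2)\le\frac98\cdot\frac{49}{25}=2.205 .
\]
Since $w\le y^2+v$, we have $\kappa w\le1-\kappa$. So $\kappa^2(B+2w)\le\frac75\kappa+2\kappa(1-\kappa)\le1.445$ and $A_2<1.53$. Again \eqref{eq:goal} holds.
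\end{proof}

\begin{lemma}[Period Two Is Optimal for Ternary Strings]\label{lm:ternary}
For $u>1/3$ and $X\in\cB$,
\[
T_X\le16\sqrt{u/\theta}\;e^{-c\,d_2(X)}\,\Phi(u),
\]
where $c=c(k,u)>0$ can be taken constant for $u$ in any compact subset of $(1/3,\infty)$.
\end{lemma}
\begin{proof}
Let $U_j=V_{x_j}(G_j,G_{j-1},G_{j-2},G_{j-3})$. As $G$ is nondecreasing, Chebyshev's sum inequality gives $G_jG_{j-3}+2G_{j-1}G_{j-2}\le T_jT_{j-1}/3$. Also $T_j\le(1+\beta_{x_j})T_{j-1}\le2\lambda_{x_j}T_{j-1}$. Therefore
\[
U_j\ge\frac\theta3T_jT_{j-1}\ge\frac{\theta T_j^2}{6\lambda_{x_j}}.
\]
At the first run $G_1\le3\lambda_{x_1}$, so $H\le15u\lambda_{x_1}$ and $|L_{x_1}|\le3$. Thus $U_1\le42u\lambda_{x_1}$.

Let $Q_j$ be the value $Q(\bg_j)$ for the pair $(x_j,x_{j+1})$. Then $U_{j+1}=\Lambda(x_j,x_{j+1})(U_j-Q_j)$, and so
\[
T_X^2\le252\,\frac u\theta\,\Big(\lambda_{x_1}\lambda_{x_r}\prod_{j<r}\Lambda(x_j,x_{j+1})\Big)\prod_{j<r}\Big(1-\frac{Q_j}{U_j}\Big).
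\]
The expression in the first parentheses equals $\Gamma^{d_1(X)}\prod_j\lambda_{x_j}^2$, where $\Gamma=\Lambda(k,k+1)/(\lambda_k\lambda_{k+1})\ge1$. Since $d_1(X)\le2\nu$, it is at most $\Phi^2$. By Lemma~\ref{lm:step}, every factor of the last product lies in $(0,1]$.

Suppose that $x_{j-1}\ne x_{j+1}$, and regard $Q_{j-1}+Q_j$ as a quadratic form in $\ba=\bg_j$. If it were not positive definite, Lemma~\ref{lm:step} would give a common Perron vector $\ba$ of $\bC_{x_j}\bC_k$ and $\bC_{x_j}\bC_{k+1}$. Both Perron roots would equal $a_1/a_3$. Then $\bC_k\ba=\bC_{k+1}\ba$, which means $u\Sigma\ba=a_3$. This is impossible, since $u\Sigma\ba\ge3ua_3>a_3$. The form is therefore positive definite, and it is continuous in $u$. So $Q_{j-1}/U_{j-1}+Q_j/U_j$ is bounded below by a positive constant on compact sets of $u$. This gives the factor $e^{-c\,d_2(X)}$.
\end{proof}

\begin{theorem}[Ternary Strings]\label{thm:ternary}
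Let $q=3$. For all $1\le r\le n$ and $0\le t<n$,
\[
M_3(n,r,t)\le270(n+1)^{5/2}|D_t(E_{n,r})|
\]
and
\[
\frac1{27(n+1)}\le\frac{M_3(n,r,t)}{\inf_{u\ge1/3}u^{t-n}\Phi(u)}\le10(n+1)^{3/2}.
\]
If $\varepsilon>0$ and $\varepsilon r\le t\le n-\ell^*-\varepsilon r$, then $M_3(n,r,t)\le C_\varepsilon|D_t(E_{n,r})|$, and every maximizer $X\in\cB$ has $d_2(X)\le C_\varepsilon$. Here $C_\varepsilon$ depends only on $k$ and $\varepsilon$.
\end{theorem}
\begin{proof}
We claim that $T_X\le10\sqrt{n+1}\,\Phi(u)$ for all $X\in\cB$ and $u\ge1/3$. If $\theta\ge1/n$, then $u/\theta\le(n+1)/3$ and Lemma~\ref{lm:ternary} applies. If $\theta<1/n$, then $P_X\le\sum_{i\le n}(1+\theta)^i$ gives $T_X\le3(1+\theta)^n<9$, while $\Phi\ge1$. Both displayed statements now follow from Lemmas~\ref{lm:reduce} and~\ref{lm:basic} and \eqref{eq:transfer}. In the last range, Lemmas~\ref{lm:sharp} and~\ref{lm:ternary} give $N_\ell(X)\le C_\varepsilon e^{-c_\varepsilon d_2(X)}N_\ell(E_{n,r})$, and we conclude as in Theorem~\ref{thm:many}.
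\end{proof}

\begin{example}\label{ex}
Let $q=3$ and $n/r=3/2$, the mean run length of a long random ternary string. At $u=1$, the number $\Lambda=\Lambda(1,2)$ is the positive root of $\Lambda^3=5\Lambda^2+\Lambda+1$. So $\max_tM_3(n,r,t)$ has growth rate $\sqrt\Lambda\approx2.286$ per run. Maximized over $t$, the Calabi--Hartnett bound has rate $\lambda_1^{3/2}\approx2.494$. The largest ball of the rounded string $S(r\times2)$ used in \cite{LWF} has rate $\lambda_2\approx2.831$.
\end{example}

\section{Few deletions}\label{sec:few}
We return to arbitrary $q\ge3$ and let $z=1/u$ be small. For $X\in\cB$, put
\[
b_j=\frac1{1+\beta_{x_j}}=z^{x_j}(1+O(z)),\qquad\eta_j=z(1-b_j)\frac{G_{j-q}}{T_{j-1}}\le z,\qquad e_j=-\log(1-\eta_j).
\]
By \eqref{eq:delta}, $T_j=T_{j-1}(1-\eta_j)/b_j$. Hence
\begin{equation}\label{eq:loss}
\log T_X=\log q+\sum_j\log(1+\beta_{x_j})-\mathcal E(X),\qquad\mathcal E(X)=\sum_je_j ,
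\end{equation}
and only $\mathcal E(X)$ depends on the order of the runs.

The identity $(1+\beta_{x_j})G_j=\beta_{x_j}T_j+\alpha_{x_j}G_{j-q}$ gives
\[
\frac{G_j}{T_j}=(1-b_j)\frac{1-\tau_j\eta_j}{1-\eta_j},\qquad\tau_j=1-\frac{u\alpha_{x_j}}{\beta_{x_j}^2}\in[0,1].
\]
Therefore, for $j>q$,
\begin{equation}\label{eq:eta}
\eta_j=w_j\,\frac{1-\tau_{j-q}\eta_{j-q}}{\prod_{i=1}^q(1-\eta_{j-i})},\qquad w_j=z(1-b_j)\,b_{j-1}\cdots b_{j-p}\,(1-b_{j-q}).
\end{equation}
Let $W_j$ be the number of long runs among runs $j-p,\ldots,j-1$. The product $zb_{j-1}\cdots b_{j-p}$ depends only on $W=W_j$. We denote it by $\rho_W$, so that $\rho_W=z^{1+pk+W}(1+O(z))$. Let $\iota_j$ be $1$ for a short run and $0$ for a long run. By \eqref{eq:eta}, $\eta_j=O(\rho_0)=O(z^{k+1})$ for $j>q$. A second use of \eqref{eq:eta} gives
\begin{equation}\label{eq:e}
e_j=\rho_{W_j}\big(1-z^k(\iota_j+\iota_{j-q})+O(z^{k+1})\big)\qquad(j>2q).
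\end{equation}
The formulas \eqref{eq:eta} and \eqref{eq:e} also hold for Perron solutions.

For $0\le W\le p$, choose a word $\bx^{(W)}\in\{k,k+1\}^p$ with $W$ long entries that maximizes $\Lambda$ among such words for all large $u$. It exists because Perron roots are algebraic functions of $u$. Let $m=\lfloor ps/r\rfloor$. Take $ps-mr$ run lengths from the periodic repetition of $\bx^{(m+1)}$, followed by the remaining ones from that of $\bx^{(m)}$. Switching at most $2q$ runs makes the number of long runs exactly $s$. Call the resulting simple string $E'_{n,r}$. For $q=4$, each word $\bx^{(W)}$ is unique up to rotation.

\begin{theorem}[Few Deletions]\label{thm:few}
Fix $q\ge3$ and $k\ge1$. Suppose that $(m-1)(q-m-3)\le1$, which always holds for $q\le6$. There is an $\varepsilon_1=\varepsilon_1(q,k)>0$ such that, if $\varepsilon>0$ and $\varepsilon r\le t\le\varepsilon_1r$, then $M_q(n,r,t)\le C_\varepsilon|D_t(E'_{n,r})|$, and every maximizer $X\in\cB$ has $d_{q-1}(X)\le C_\varepsilon$. Here $C_\varepsilon$ depends only on $q,k,\varepsilon$.
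\end{theorem}
\begin{proof}
By Lemmas~\ref{lm:reduce} and~\ref{lm:sharp}, it suffices to find $\bar u$ such that $T_X\le Ce^{-c\,d_p(X)}T_{E'_{n,r}}$ on every compact subset of $[\bar u,\infty)$, with constants depending on the subset.

For $\bx\in\{k,k+1\}^p$, let $e(\bx)$ be the mean of $\hat e_j$ over a period. Then $\log\Lambda(\bx)=\sum_j\log(1+\beta_{x_j})-p\,e(\bx)$. So $\bx^{(W)}$ minimizes $e$ among the words with $W$ long entries, and $e(\bx^{(W)})=\rho_W(1+O(z))$. Let $\mathcal L(W)$ be the affine function that agrees with $e(\bx^{(W)})$ at $W=m$ and $W=m+1$. Then $\mathcal L(W)=\rho_m(m+1-W+O(z))$. On compact sets of $u$, both $\mathcal E(E'_{n,r})$ and $\sum_{j>2q}\mathcal L(W_j)$ equal $r\mathcal L(ps/r)+O(1)$. By \eqref{eq:loss}, we need a lower bound on $\sum_{j>2q}(e_j-\mathcal L(W_j))$.

Divide the indices $2q<j\le r$ into maximal intervals on which $W_j$ is constant. Call this constant the \emph{level} of the interval. Adjacent levels differ by one. Since $W_{j+1}=W_j$ exactly when $x_j=x_{j-p}$, there are $d_p(X)+O(1)$ intervals.

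\emph{Step 1: The sum over one interval.} Let $J=[j_1,j_2]$ have level $W$. The lengths $x_{j_1-p},\ldots,x_{j_2-1}$ have period $p$. Let $\hat x$ be their periodic extension and $\bx$ one period of it. For $j_1<j<j_2$, the numbers $\eta_j$ and $\hat\eta_j$ obey the same recursion \eqref{eq:eta}. Hence $|\eta_j-\hat\eta_j|\le C\rho_W\max_{1\le i\le q}|\eta_{j-i}-\hat\eta_{j-i}|$. The initial differences are $O(z^{k+1})$, so $\sum_{j_1<j<j_2}|e_j-\hat e_j|=O(\rho_Wz^{k+1})$. Group these indices into full periods, and apply \eqref{eq:e} to the at most $q$ remaining indices of $J$. This gives
\begin{equation}\label{eq:interval}
\sum_{j\in J}e_j=|J|\,e(\bx)+\rho_Wz^k\big(\Delta_J+O(z)\big),\qquad\Delta_J=\frac{2|J|(p-W)}p-\sum_{j\in J}(\iota_j+\iota_{j-q})=O(1).
\end{equation}

\emph{Step 2: An interval of level $m$ between two of level $m+1$.} We show that such an interval has $\Delta_J\ge2/p$. Put $m'=p-m$. Runs $j_1-1$ and $j_2-p$ are short, and runs $j_1-q$ and $j_2$ are long. Thus $\sum_J\iota_j$ counts the short entries of $\hat x$ strictly between positions $j_1-1$ and $j_2$. These two positions are short in $\hat x$ and are at distance $|J|$. Likewise, $\sum_J\iota_{j-q}$ counts the short entries strictly between the short positions $j_1-q$ and $j_2-p$ of $\hat x$.

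Write $|J|=ip+h$ with $1\le h\le p$. If $h=p$, each count is $|J|m'/p-1$. If $h<p$, then $m'\ge2$ and each count is at most
\[
im'+\min\{h-1,m'-2\}\le im'+h\,\frac{m'-2}{m'-1}<\frac{|J|m'}p .
\]
The last inequality is equivalent to $(m-1)(m'-2)<2$, which is our hypothesis. So each count falls short of $|J|m'/p$ by at least $1/p$, as claimed.

\emph{Step 3: Summation.} For small $z$, \eqref{eq:interval} gives the following lower bounds on $\sum_{j\in J}(e_j-\mathcal L(W))$.
\begin{itemize}
\item If $W\notin\{m,m+1\}$, it is at least $\rho_m/3$, because $e(\bx)-\mathcal L(W)\ge\frac12\max\{\rho_W,\rho_m\}$.
\item If $J$ is as in Step 2, it is at least $\rho_mz^k/p$.
\item For any other interval of level $m$, it is at least $-C\rho_mz^k$.
\item If $W=m+1$, it is at least $-C\rho_mz^{k+1}$.
\end{itemize}
An interval of the third kind is the initial interval, the final interval, or a neighbor of one of the first kind. Any four consecutive intervals include one of the first two kinds. For small $z$, the total is therefore at least $c\rho_mz^kd_p(X)-C$. This is the required bound.
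\end{proof}

\begin{remark}
A string in $\cB$ is determined by its first $\pi$ run lengths and the set of $j$ with $x_j\ne x_{j+\pi}$. Wherever Theorem~\ref{thm:many}, \ref{thm:ternary} or~\ref{thm:few} bounds $d_\pi$, only polynomially many candidates remain, and each can be evaluated by \eqref{eq:rec}. For fixed $q,k,\varepsilon$, an exact maximizer and the exact value of $M_q(n,r,t)$ can thus be found in polynomial time in these ranges.
\end{remark}

\section{One string for all radii}\label{sec:all}
The smallest loss that a single string can guarantee is
\[
R_q(n,r)=\min_X\ \max_{0\le t\le n}\frac{M_q(n,r,t)}{|D_t(X)|},
\]
where $X$ ranges over the strings in $\Sigma_q^n$ with $r$ runs. By \eqref{eq:known}, $R_q(n,r)=1$ if $r\mid n$.

\begin{theorem}[Classification]\label{thm:all}
Let $q\ge3$.
\begin{enumerate}
\item If $q=3$, or $r\mid n$, or $q$ is odd and $r\mid2n$, then $R_q(n,r)\le C_qn^{5/2}$, where $C_q$ depends only on $q$.
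\item In every other case there is a $c>0$, depending on $q$ and $n/r$, such that $R_q(in,ir)\ge e^{cin}$ for all sufficiently large integers $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1) follows from \eqref{eq:known} and Theorems~\ref{thm:half} and~\ref{thm:ternary}.

In 2) we have $q\ge4$, so the integer $g=p/\omega$ is at least $2$. The number $\overline W=ps/r$ is not a multiple of $g$, since $r\nmid\omega n$. Fix the ratio $n/r$, on which constants may now depend, and suppose that $\log R_q(n,r)=o(r)$ along a sequence $r\to\infty$. By Lemma~\ref{lm:reduce}, the minimum defining $R_q$ is attained by some $X\in\cB$. Summing over all radii gives $P_X\ge P_Y/R_q(n,r)$, and hence
\begin{equation}\label{eq:universal}
T_X\ge e^{-o(r)}T_Y\qquad\text{for all }Y\in\cB\text{ and }u\ge1/q .
\end{equation}

First take $Y=E_{n,r}$ and $\theta=\theta_0$. Lemmas~\ref{lm:basic} and~\ref{lm:near} show that $d_\omega(X)=o(r)$. So all but $o(r)$ of the numbers $W_j$ of $X$ are multiples of $g$, and their mean is $\overline W+o(1)$. Let $m_0=g\lfloor\overline W/g\rfloor$. By \eqref{eq:e} and the convexity of $W\mapsto\rho_W$, for small fixed $z$,
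\[
\frac{\mathcal E(X)}r\ge(1-O(z))\Big(1-\frac{\overline W-m_0}{g}\Big)\rho_{m_0}-o(1).
\]

Now let $Y$ have the run lengths $\lfloor jn/r\rfloor-\lfloor(j-1)n/r\rfloor$. This is the evenly spread arrangement familiar from problems with convex repulsion \cite{Hubbard}. All its numbers $W_j$ lie in $\{m,m+1\}$, where $m=\lfloor\overline W\rfloor$. Therefore
\[
\frac{\mathcal E(Y)}r\le(1+O(z))\big(1-(\overline W-m)\big)\rho_m+o(1).
\]
If $m>m_0$, then $\rho_m=O(z\rho_{m_0})$. If $m=m_0$, then $\overline W-m>(\overline W-m_0)/g>0$. In both cases a sufficiently small fixed $z$ gives $\mathcal E(X)\ge\mathcal E(Y)+cr$ for large $r$. By \eqref{eq:loss}, this contradicts \eqref{eq:universal}.
\end{proof}

Finally, no choice of string removes the factor in Theorem~\ref{thm:ternary} altogether.

\begin{theorem}\label{thm:eight}
For every $k\ge2$, we have $R_3(8k+2,8)>1$.
\end{theorem}
\begin{proof}
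By Lemma~\ref{lm:reduce} we need only consider nearly balanced strings. Let $X_{ij}$ be the one whose long runs are $i$ and $j$.

A deletion pattern specifies how many symbols each run loses. Call $j\in\{4,\ldots,8\}$ \emph{bad} for a pattern if run $j$ keeps a symbol, runs $j-1$ and $j-2$ are deleted entirely, and run $j-3$ loses a symbol. The patterns with no bad index are exactly those of leftmost embeddings, so they correspond bijectively to subsequences. Two bad indices require at least $4k+2$ deletions. Thus, for $t\le4k+1$, the size $|D_t(X)|$ is the coefficient of $z^t$ in
\[
\Big(1-\sum_{j=4}^8w_j\Big)\prod_{j=1}^8(1+z+\cdots+z^{x_j}),
\]
with $w_j$ as in \eqref{eq:eta}.

At $t=2k+1$, a maximizer must minimize the number of $i\in\{2,\ldots,6\}$ with $x_i=x_{i+1}=k$. This leaves $X_{35}$, $X_{36}$ and $X_{46}$. By reversal, $X_{46}$ has the same ball sizes as $X_{35}$. The sum $\sum_jb_{j-1}b_{j-2}$ is the same for $X_{35}$ and $X_{36}$. Only $X_{35}$ has three consecutive short runs, namely runs $6,7,8$. Hence $|D_{3k+1}(X_{35})|=|D_{3k+1}(X_{36})|+1$.

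Both strings contain $X_0=0^k1^k2^{k+1}0^k1^k2^k0^k1^k$. In general, a word is a subsequence of $Ua^{k+1}V$ but not of $Ua^kV$ exactly when it equals $Ya^{k+1}Y'$, where $Y$ is a subsequence of $U$ but $Ya$ is not, and $Y'$ is a subsequence of $V$ but $aY'$ is not. To see this, embed the longest possible prefix in $U$ and the longest possible suffix in $V$. The subsequences of length $k+3$ that are absent from $X_0$ are therefore
\[
2\,1^{k+1}0,\quad2\,1^{k+1}2\quad\text{in }X_{35},\qquad\qquad1\,0\,2^{k+1},\quad2\,0\,2^{k+1},\quad2\,1\,2^{k+1}\quad\text{in }X_{36}.
\]
So $X_{36}$ has the larger ball at $t=7k-1$, and no string is optimal at all three radii.
\end{proof}

\section{Conclusion}\label{sec:end}
We studied the largest deletion ball of a nonbinary string with given length and number of runs when $r\nmid n$. For $q=3$ we determined it up to a polynomial factor for all parameters. For $q\ge4$ we found exactly which mean run lengths admit one string with the optimal growth rate at every radius. For $q=4$, for instance, nearly balanced maximizers group their long runs together just beyond the threshold $\ell^*$, but follow patterns of period three when the fraction of deletions is small.

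Outside the cases of Theorem~\ref{thm:all}, part 1), the growth rate at intermediate radii remains open. So does the case of few deletions when the hypothesis of Theorem~\ref{thm:few} fails, which first happens at $q=7$.

\begin{thebibliography}{99}
\bibitem{L0} V. I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \textit{Soviet Phys. Doklady}, vol. 10, no. 8, pp. 707--710, 1966.
\bibitem{L1} V. I. Levenshtein, ``Efficient reconstruction of sequences from their subsequences or supersequences,'' \textit{J. Combin. Theory, Ser. A}, vol. 93, no. 2, pp. 310--332, 2001.
\bibitem{CH} L. Calabi and W. E. Hartnett, ``Some general results of coding theory with applications to the study of codes for the correction of synchronization errors,'' \textit{Inf. Control}, vol. 15, no. 3, pp. 235--249, 1969.
\bibitem{HR} D. S. Hirschberg and M. Regnier, ``Tight bounds on the number of string subsequences,'' \textit{J. Discrete Algorithms}, vol. 1, no. 1, pp. 123--132, 2000.
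\bibitem{LL} Y. Liron and M. Langberg, ``A characterization of the number of subsequences obtained via the deletion channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 61, no. 5, pp. 2300--2312, 2015.
\bibitem{LWF} H. Li, X. Wang, and F.-W. Fu, ``On the number of subsequences in the nonbinary deletion channel,'' arXiv:2601.06493, 2026.
\bibitem{LMRS} A. Lenz, S. Melczer, C. Rashtchian, and P. H. Siegel, ``Multivariate analytic combinatorics for cost constrained channels and subsequence enumeration,'' arXiv:2111.06105, 2021.
\bibitem{AJPR} A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \textit{SIAM J. Control Optim.}, vol. 52, no. 1, pp. 687--717, 2014.
\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb, and B. Simon, ``Phase transitions and reflection positivity. I. General theory and long range lattice models,'' \textit{Commun. Math. Phys.}, vol. 62, pp. 1--34, 1978.
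\bibitem{Chase} P. J. Chase, ``Subsequence numbers and logarithmic concavity,'' \textit{Discrete Math.}, vol. 16, pp. 123--140, 1976.
\bibitem{Vatter} V. Vatter, ``Log-concavity of subsequence counts of words,'' arXiv:2608.22147, 2026.
\bibitem{Hubbard} J. Hubbard, ``Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts,'' \textit{Phys. Rev. B}, vol. 17, pp. 494--505, 1978.
\end{thebibliography}
\end{document}
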